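# Round Lower Bounds for Concurrent Graph Partitioning on the Planted Partition Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the planted bisection model, $n$ nodes are divided into two hidden halves. Two nodes are joined with probability $p$ if they lie in the same half and with probability $r<p$ otherwise. Condon and Karp find the halves when $p-r\ge n^{-1/2+\epsilon}$, using a long sequential phase followed by a few phases in which many nodes act at once. We ask how many concurrent rounds are needed if, in each round, every node broadcasts $b$ bits computed arbitrarily from its own edges and the earlier broadcasts. We assume $p+r\le1$.

Suppose $p+r=\Theta(1)$ and $p-r=n^{-1/2+\epsilon}$ for a constant $0<\epsilon<1/2$. Then $\lfloor 1/(2\epsilon)\rfloor+1$ one-bit rounds suffice. With $b=n^{o(1)}$, fewer than $1/(8\epsilon)-1/4$ rounds cannot even produce a partition that has constant correlation with the planted one.

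More generally, let $\lambda^2=n(p-r)^2/(2(p+r))$ exceed a sufficiently large constant. If the average degree is $\Omega(n^\beta)$ for a constant $\beta>0$, and $b$ lies between a constant times $\log^2 n$ and $n^{\beta/7}$, then constant correlation takes $\Theta(\log n/\log\lambda)$ rounds.

## 1 Introduction

A bisection of a graph divides its nodes into two sets of equal size, and a minimum bisection cuts as few edges as possible. Algorithms for this NP-hard problem are often compared on the planted bisection model. For $p-r\ge n^{-1/2+\epsilon}$, the planted bisection is with high probability the unique minimum, and Condon and Karp [10] find it in linear time.

Their algorithm has four phases. The first makes about $n^{1-\epsilon/2}$ greedy placements, each depending on those before it. In each of the other three, nodes count their neighbors in sets that are already known, so they can all do this simultaneously. It is natural to ask whether the first phase can also be replaced by a few concurrent ones.

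Repeating a concurrent greedy step about $1/(2\epsilon)$ times is enough. But counting neighbors is only one way for a node to summarize its edges. It could instead send parities, samples or sketches. Moreover, both ends of an edge see it, so the messages of different nodes can be made to cancel. Such cancellation allows connectivity to be decided in a single round [2]. It is therefore not evident that the number of rounds must grow as $\epsilon$ decreases.

We prove that it must. Our model is the broadcast congested clique, in which messages are short but local computation is unrestricted. Throughout, $p+r\le1$ and

$$q=\frac{p+r}{2},\qquad \theta=\frac{p-r}{p+r},\qquad \lambda=\theta\sqrt{nq}.$$

Our main result (Theorem 2) implies that if $\lambda\ge1$, then after $R$ rounds of $b$-bit messages the expected squared correlation between the output and the planted bisection is at most

$$C\,(C\lambda^2)^R\,\sqrt\theta\,(bR+\log n)^{3/2},$$

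where $C$ is an absolute constant. The factor $\lambda^2$ per round is what the greedy step achieves.

For dense graphs with $p-r=n^{-1/2+\epsilon}$ and $b=n^{o(1)}$, the number of rounds is thus between $1/(8\epsilon)-1/4$ and $1/(2\epsilon)+1$. The two bounds meet if the nodes start from a public noisy copy of the planted bisection with correlation $n^{-\alpha}$. When $0<\alpha\le1/8-\epsilon/4$ and $\alpha/\epsilon$ is not an integer, exactly $\lceil\alpha/\epsilon\rceil$ rounds are needed.

The theorem also covers weaker signals. On dense graphs with $p-r$ a large constant times $n^{-1/2}$, it shows that $\Omega(\log n)$ rounds are necessary even when $b=n^{1/7}$. Power iteration is then optimal up to a constant factor.

The proof follows the information that the broadcasts carry about the vector $\sigma$ of planted labels. Before each round we write $\sigma=w+x$, where $w$ is known and $x$ has subgaussian fluctuations in every direction. The planted signal $\sigma\sigma^T$ is the sum of $xx^T$ and a matrix of rank at most two involving $w$. The latter accounts for the factor $\lambda^2$.

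The main task is to show that $xx^T$ contributes little. We do this by removing it from the graph, which changes a small fraction of the edges. A node that sent a parity would notice the change. We therefore choose a small random set $T$ of nodes, pay for their messages in full, and let every other node use its edges into $T$ to restore its own messages. These edges are disjoint for different nodes, so the repairs do not interfere with one another.

Section 3 defines the model and gives the concurrent greedy algorithm. Section 4 proves the lower bound, and Section 5 compares it with the upper bounds.

## 2 Related Work

Algorithms for planted bisections include those of Dyer and Frieze [13], Boppana [6], and Jerrum and Sorkin [16]. Exact recovery thresholds, with no limit on communication, are given in [1, 18]. Our upper bounds adapt known methods and are included to measure the lower bound. Algorithm 1 repeats a form of the second phase of [10], starting as in [13] from the neighborhood of one node. Algorithm 2 is power iteration.

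The closest lower bound is that of Simchowitz, El Alaoui and Recht [20]. For a Gaussian matrix with a planted spike, they show that correlation with the spike grows at most geometrically in the number of adaptive matrix-vector queries. Such a query corresponds to a round in which every node applies the same linear function to its row. Celentano, Montanari and Wu [7] bound the accuracy of a class of first order methods after a fixed number of iterations. We take the idea of a geometric recursion from this line of work, but allow arbitrary functions of a row.

In the broadcast congested clique, Drucker, Kuhn and Oshman [11] proved worst-case lower bounds. Chen and Grossman [8] proved an average-case bound for planted cliques in *directed* graphs, where the rows are independent once the clique is fixed. They list both undirected graphs and the stochastic block model among their open directions. The communication and memory bounds of [12, 15] likewise concern separate samples rather than shared edges.

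For shared edges, Assadi, Kol and Zhang [4] proved that maximal independent sets and maximal matchings need $\Omega(\log\log n)$ rounds with polylogarithmic messages, on specially constructed inputs. They build on the one-round bound of Assadi, Kol and Oshman [3]. Paying in full for the messages of a small set of nodes is an idea from those papers. There the set is part of the hard instance, whereas ours appears only in the analysis.

Lemma 6 is a variant of known decompositions of a measure into weakly correlated or concentrated pieces. See Raghavendra and Tan [19], Austin [5], and Eldan [14].

## 3 Model and Algorithm

Let $n$ be even and let $\sigma$ be uniform among the vectors in $\{\pm1\}^n$ with sum zero. Given $\sigma$, the entries $A_{uv}=A_{vu}\in\{0,1\}$, $u<v$, are independent with means $q(1+\theta\sigma_u\sigma_v)$. The diagonal is zero. We write $P_\sigma$ for this law and $Q$ for the law in which every mean is $q$. Node $v$ sees the row $A_v=(A_{vu})_{u\ne v}$, whose law under $Q$ is $Q_v$.

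We allow a public *hint* $h$, which is a finite-valued random variable independent of $A$ given $\sigma$. The case of no hint is that of constant $h$. A *$\rho$-hint* is a vector whose entries independently equal $\sigma_v$ with probability $(1+\rho)/2$ and $-\sigma_v$ otherwise.

In each round of a *protocol*, all nodes simultaneously broadcast $b\ge1$ bits. A message may be any function of the sender's name and row, the hint, the earlier rounds, and public or private coins. The output $\tau\in\{\pm1\}^n$ is computed from the hint, the broadcasts and the coins. Its *overlap* is $\mathrm{ov}=|\langle\sigma,\tau\rangle|/n$. Letting each node decide its own side privately would save at most one round.

In the following algorithm, to *place $v$ by* a labeled set $S$ means that $v$ broadcasts the sign $\tau_v$ of $\sum_{u\in S}(A_{uv}-q)\tau_u$. Ties are broken arbitrarily.

**Algorithm 1**

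*Input:* The graph, a number of rounds $R$, and possibly a $\rho$-hint.

*Setup:* Divide the nodes by name into two halves. Divide each half into nearly equal groups $S_0,\dots,S_{R-1}$. If there is a hint, use it to label $S_0$. Otherwise fix one node $v_0$ in the group $S_0$ of the first half.

*Round $j$, for $1\le j<R$:* Within each half, place every node of $S_j$ by $S_{j-1}$. If there is no hint, replace round 1 by letting each $v\in S_1$ broadcast $\tau_v=2A_{vv_0}-1$.

*Round $R$:* Place every node by the group $S_{R-1}$ of the other half, and output these labels. If there is no hint, $v_0$ takes the label $+1$.

**Theorem 1** *Let $q=\Theta(1)$ and $p-r=\Theta(n^{-1/2+\epsilon})$ for a constant $0<\epsilon<1/2$. Suppose either that there is an $n^{-\alpha}$-hint for a constant $0<\alpha<1/2$, or that there is no hint, in which case put $\alpha=1/2$. With $R=\lfloor\alpha/\epsilon\rfloor+1$, Algorithm 1 outputs $\pm\sigma$ with probability $1-\exp(-n^{\Omega(1)})$.*

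**Proof:** Without a hint we may assume by symmetry that $\sigma_{v_0}=1$. Fix a half and let $m_j=\sum_{u\in S_j}\sigma_u\tau_u$. We show that, with the stated probability, $m_j=\Omega(n^{1-\alpha+j\epsilon})$ for each labeled group.

With a hint, this holds for $j=0$ by Hoeffding's inequality. Without one,
$$E[m_1\mid\sigma]=2q\theta|S_1|+(2q-1)\sum_{u\in S_1}\sigma_u .$$
Hoeffding's inequality, for independent sums and for sampling without replacement, then gives the claim for $j=1$.

Suppose the claim holds for $j$, and condition on $\sigma$ and the labels of $S_j$. If $v$ is placed by $S_j$, its edges to $S_j$ have not been used in an earlier round. So $\sigma_v\sum_{u\in S_j}(A_{uv}-q)\tau_u$ is a sum of independent bounded terms, with mean $q\theta m_j\to\infty$ and variance $\Theta(n)$. By the Berry–Esseen inequality, $v$ is placed correctly with probability $1/2+\Omega(\min\{\theta m_j/\sqrt n,1\})$. The nodes of $S_{j+1}$ are placed independently, so Hoeffding's inequality gives the claim for $j+1<R$.

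In round $R$, each node errs with probability at most $\exp(-\Omega(\theta^2m_{R-1}^2/n))=\exp(-\Omega(n^{2(R\epsilon-\alpha)}))$. Since $R\epsilon>\alpha$, a union bound completes the proof. □

## 4 Analysis of Arbitrary Protocols

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the operator norm. The letter $C$ denotes an absolute constant that may change from line to line. We write $D$ for relative entropy, $I$ for mutual information, and $U$ for the uniform law on $\{\pm1\}^n$. For a finite-valued random variable $X$, let

$$K(X)=E\,D(\mathrm{law}(\sigma\mid X)\,\|\,U).$$

Then $K(X,Y)=K(X)+I(\sigma;Y\mid X)$. With no hint, $K(h)\le\log(n+1)$. With a $\rho$-hint, $K(h)\le\log(n+1)+n\rho^2$.

**Theorem 2** *Let $p+r\le1$ and $\lambda\ge1$. Every protocol with $R$ rounds of $b$-bit messages satisfies*
$$E\,\mathrm{ov}^2\le C\,(C\lambda^2)^R\left(\frac{K(h)}n+\sqrt\theta\,(bR+\log n)^{3/2}\right).$$

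We prove that one round multiplies $K$ by $O(\lambda^2)$, apart from an additive error. Section 4.1 constructs the splitting $\sigma=w+x$. Section 4.2 shows that a node is insensitive to small changes in its row once its edges into $T$ are averaged out. Section 4.3 uses this to remove $xx^T$, and Section 4.4 bounds the effect of the remaining signal.

We use the variational formula
$$\log E_\pi e^f=\max_\nu\,\{E_\nu f-D(\nu\|\pi)\},\tag{1}$$
and the following bounds for Bernoulli laws with means $a,a'$:
$$(\sqrt a-\sqrt{a'})^2\le D(a\|a')\le\frac{(a-a')^2}{a'(1-a')}.\tag{2}$$
We also need two published results.

**Theorem 3 (Shearer's Inequality [9])** *If $\mu$ is a law on graphs and $\mu_v$ is the law of row $v$ under $\mu$, then $\sum_vD(\mu_v\|Q_v)\le2D(\mu\|Q)$.*

This is the usual entropy inequality rewritten, using that each pair lies in two rows and that $Q$ is a product law.

**Theorem 4 (Lei and Rinaldo [17, Theorem 5.2])** *If the edges of an $n$-node graph are independent, each has probability at most $d/n$, and $d\ge\log n$, then $\|A-EA\|\le C\sqrt d$ with probability at least $1-n^{-2}$.*

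Put $W=A-E[A\mid\sigma]$. Since $\|W\|\le n$ always, Theorem 4 implies that if $nq\ge\log n$, then every random variable $0\le\xi\le n$ satisfies
$$E\big[\|W\|\,\xi\big]\le C\sqrt{nq}\;E\xi+1.\tag{3}$$

### 4.1 Separating What Is Known

**Claim 5** *We have $E\,|E[\sigma\mid X]|^2\le2K(X)$. If $\tau\in\{\pm1\}^n$ is a function of $X$, then $E\langle\sigma,\tau\rangle^2/n\le4K(X)+2$.*

**Proof:** We have $E_Ue^{\langle\phi,\sigma\rangle}\le e^{|\phi|^2/2}$. The first assertion follows from (1) with $f=\langle E[\sigma\mid X],\sigma\rangle$. For the second, let $g$ be a standard normal variable. For fixed $\tau$,
$$E_Ue^{\langle\sigma,\tau\rangle^2/(4n)}=E_gE_Ue^{g\langle\sigma,\tau\rangle/\sqrt{2n}}\le E_ge^{g^2/4}=\sqrt2 .$$
Apply (1) again. □

**Lemma 6** *For every $X$ there is a finite-valued $Z$, generated from $(\sigma,X)$ and fresh randomness, with the following properties. Let $H=(X,Z)$, $w=E[\sigma\mid H]$ and $x=\sigma-w$. Then:*

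*(i) $K(H)\le2K(X)$;*

*(ii) $E[e^{\langle\phi,x\rangle}\mid H]\le e^{|\phi|^2}$ for every $\phi\in\mathbb R^n$;*

*(iii) if $V$ is finite-valued and $\phi$ is a function of $(H,V)$ with $|\phi|\le1$, then $E\langle\phi,x\rangle^2\le8I(\sigma;V\mid H)+3$.*

**Proof:** Fix a value of $X$ and let $\pi$ be the conditional law of $\sigma$. For a law $\nu$ on $\{\pm1\}^n$ with mean $m(\nu)$, define
$$\Phi(\nu)=D(\nu\|U)-|m(\nu)|^2/4 .$$
The proof of Claim 5 gives $D(\nu\|U)/2\le\Phi(\nu)\le D(\nu\|U)$.

Among finite mixtures $\pi=\sum_z\omega_z\nu_z$ with positive weights, choose one minimizing $\sum_z\omega_z\Phi(\nu_z)$. A minimum exists because the graph of $\Phi$ is a compact subset of a finite-dimensional space, and hence so is its convex hull. Let $Z$ be the index of the component from which $\sigma$ is drawn. Comparison with the trivial mixture gives
$$\sum_z\omega_zD(\nu_z\|U)\le2\Phi(\pi)\le2D(\pi\|U),$$
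which proves (i).

Let $\nu$ be a component and let $\nu'$ be any law on its support. For small $a>0$ we can split $\nu=a\nu'+(1-a)\nu''$. Both $D(\nu''\|\nu)$ and $|m(\nu'')-m(\nu)|^2$ are $O(a^2)$. Minimality therefore gives
$$0\le a\Phi(\nu')+(1-a)\Phi(\nu'')-\Phi(\nu)=a\left(D(\nu'\|\nu)-\tfrac14|m(\nu')-m(\nu)|^2\right)+O(a^2).$$
Thus $|m(\nu')-m(\nu)|\le2\sqrt{D(\nu'\|\nu)}$. By (1), the logarithm of the left side of (ii) is at most $\max_{d\ge0}(2|\phi|\sqrt d-d)=|\phi|^2$.

For fixed $|\phi|\le1$, part (ii) and Gaussian averaging give $E[e^{\langle\phi,x\rangle^2/8}\mid H]\le\sqrt2$. Applying (1) to the laws of $\sigma$ given $(H,V)$ and given $H$ proves (iii). □

We now fix the coins of the protocol and consider one round $t$. Let $X$ consist of the hint and the first $t-1$ rounds, and take $Z,H,w,x$ from Lemma 6. Note that $|x_v|\le2$ for all $v$.

It is convenient to enlarge round $t$. Let $\bar A$ have entries $A_{uv}-q$ off the diagonal and zero on it. Let $\hat w=w/|w|$, with $\hat w=0$ if $w=0$. Just before round $t$, the value of $Z$ is announced. Node $v$ then sends its usual message, together with the number $N_v$ obtained by rounding $(\bar A\hat w)_v$ to a multiple of $1/n$. Thus
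$$|N-\bar A\hat w|\le n^{-1/2}.\tag{4}$$
Let $\Gamma$ consist of $H$ and the enlarged round.

Write $M_v$ for everything sent by $v$ in these $t$ rounds. It lies in the set $\mathcal M$ of all tuples consisting of $t$ strings of $b$ bits and one multiple of $1/n$ in $[-n,n]$. Put
$$\eta=\frac1{n|\mathcal M|},\qquad B=\log(1+1/\eta),\qquad J=B+\lambda^2,\qquad k=\lceil n\sqrt{\theta B}\,\rceil .$$
Then $\max\{1,\log n\}\le B\le C(bt+\log n)$.

Until Theorem 11 we assume $\theta B\le1/16$. Since $\lambda\ge1$, this implies $nq\ge\theta^{-2}\ge\log n$, so (3) applies. It also gives $k\le n-1$. As $\theta\ge n^{-1/2}$, we have $k\le2n\sqrt{\theta B}$.

Let $F_v$ be the set of rows on which $v$ would have sent $M_v$, in response to the history recorded in $H$. This set is a function of $(H,M_v)$. Let $\mathcal E$ be the set of graphs with $A_v\in F_v$ for every $v$. Since $Z$ is generated from $(\sigma,X)$ alone,
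$$\mathrm{Prob}[\Gamma\mid\sigma,h]=\mathrm{Prob}[Z\mid\sigma,X]\,P_\sigma(\mathcal E),\qquad \mu:=\mathrm{law}(A\mid\sigma,\Gamma)=P_\sigma(\,\cdot\mid\mathcal E).\tag{5}$$

### 4.2 Smoothing One Node

Independently of everything else, choose a size uniformly from $\{0,\dots,k-1\}$, and let $T$ be a uniform set of nodes of that size. Call a pair of nodes *inner* if it avoids $T$, and *outer* otherwise. For $v\notin T$ and a row $y$, define
$$\psi_v(y)=\log\Big(\eta+Q_v\big(F_v\mid y_j,\ j\notin T\big)\Big).$$
For $v\in T$, put $\psi_v=0$. Let $\partial_j\psi_v(y)$ be the value at $y_j=1$ minus the value at $y_j=0$, and let $\nabla\psi_v$ be the vector of these differences. Each has absolute value at most $B$, and those with $j\in T$ vanish.

**Lemma 7** *Fix $v$ and any set $F_v$. Let $y$ be a random row with law $\nu$, independent of $T$, and let $\kappa=D(\nu\|Q_v)+B$. Then:*

*(i) $qE|\nabla\psi_v(y)|^2\le C(n/k)B^2\kappa$;*

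*(ii) $E\sum_j(y_j-q)\,\partial_j\psi_v(y)\le C(n/k)B\kappa$.*

**Proof:** Fix an ordering $j_1,\dots,j_{n-1}$ of the coordinates. Define
$$G_i=\eta+Q_v(F_v\mid y_{j_1},\dots,y_{j_i}),\qquad d_i=\partial_{j_i}\log G_i,\qquad q_i=\frac{qe^{d_i}}{1-q+qe^{d_i}} .$$
Let $a_i$ be the probability under $\nu$ that $y_{j_i}=1$, given the earlier coordinates. The quantities $a_i,d_i,q_i$ depend only on those earlier coordinates, and $|d_i|\le B$. The chain rule gives
$$\sum_iED(a_i\|q)=D(\nu\|Q_v)\le\kappa.$$

The ratio $G_i/G_{i-1}$ equals $q_i/q$ if $y_{j_i}=1$, and $(1-q_i)/(1-q)$ otherwise. Every $G_i$ lies in $[\eta,1+\eta]$, so
$$-B\le E\log\frac{G_{n-1}}{G_0}=\sum_iE\big[D(a_i\|q)-D(a_i\|q_i)\big].$$
Hence $\sum_iED(a_i\|q_i)\le\kappa$. By (2) and the triangle inequality, $\sum_iE(\sqrt q-\sqrt{q_i})^2\le4\kappa$.

As a function of $d_i$, the quantity $\log(q_i/q)$ vanishes at zero and has derivative $1-q_i>0$. Since $q\le1/2$, this derivative is at least $1/4$ when $d_i\le1$. It follows that
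$$\big|1-\sqrt{q_i/q}\big|\ge\min\{|d_i|,1\}/9\ge|d_i|/(9B).$$
Therefore
$$q\sum_iEd_i^2\le324B^2\kappa.\tag{6}$$

If $Y$ is Bernoulli with mean $q$ and $|z|\le1$, then $\log Ee^{z(Y-q)}\le qz^2$. Taking $z=\pm d_i/B$ in (1) gives
$$|(a_i-q)d_i|\le B\,D(a_i\|q)+qd_i^2/B .$$
Together with (6), this yields
$$\sum_i\big|E[(y_{j_i}-q)d_i]\big|\le325B\kappa.\tag{7}$$

Now make the ordering uniformly random. Conditional on $v\notin T$ and $|T|=n-1-i$, we may realize the coordinates outside $T$ as $j_1,\dots,j_i$. Then $\psi_v=\log G_i$, and $j_i$ is uniform among these coordinates. The conditional expectations in (i) and (ii) are therefore $i\,qEd_i^2$ and $i\,E[(y_{j_i}-q)d_i]$. Each size of $T$ has probability at most $1/k$, and $i\le n$. Summing over $i$ and using (6) and (7) proves the lemma. □

### 4.3 Removing the Unknown Part of the Signal

Given $x$ and $T$, let $P'$ be the product law with mean $q(1+\theta x_ux_v)$ on each inner pair $uv$, and mean $q$ on each outer pair.

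We shall use the following resampling process. Each pair $uv$ has an independent Poisson clock of rate 1. Whenever it rings, the entry is replaced by a fresh Bernoulli variable with mean $q(1-x_ux_v/4)\in[0,1]$. Let $A^s$ be the graph at time $s$, starting from $A$. The process does not depend on $T$.

We stop at time $s_0=\log(1+4\theta)\le4\theta$. This time is chosen so that
$$e^{-s_0}\,q(1+\theta x_ux_v)+(1-e^{-s_0})\,q(1-x_ux_v/4)=q .$$
Thus, on inner pairs, the process carries $P'$ to $Q$.

**Claim 8** $\displaystyle E\sum_v\big(\psi_v(A_v)-\psi_v(A_v^{s_0})\big)\le CkJ$.

**Proof:** We first bound the relative entropy of the rows. Given $\sigma$, neither $h$ nor $Z$ adds information about $A$ at the time it is announced. So $I(A;\Gamma\mid\sigma)\le n\log|\mathcal M|\le nB$. By (2), $D(P_\sigma\|Q)\le n^2q\theta^2=n\lambda^2$. Adding these gives $ED(\mu\|Q)\le nJ$.

Condition on $(\sigma,\Gamma)$, and let $\mu^s$ and $Q^s$ be the images of $\mu$ and $Q$ at time $s\le s_0$. The law $Q^s$ is a product law whose means are within $4q\theta$ of $q$. By (1) and data processing,
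$$\begin{aligned}
D(\mu^s\|Q)&=D(\mu^s\|Q^s)+E_{\mu^s}\log(Q^s/Q)\\
&\le2D(\mu^s\|Q^s)+\log E_{Q^s}[Q^s/Q]\\
&\le2D(\mu\|Q)+16n\lambda^2 .
\end{aligned}$$
Put $\kappa_v=B+ED(\mu^s_v\|Q_v)$. Theorem 3 now gives $\sum_v\kappa_v\le CnJ$ for every $s\le s_0$.

The generator of the resampling process gives
$$-\frac d{ds}E\psi_v(A_v^s)=E\sum_j(A^s_{vj}-q)\,\partial_j\psi_v(A_v^s)+\frac q4E\big[x_v\langle x,\nabla\psi_v(A_v^s)\rangle\big].\tag{8}$$
Here the $v$th coordinate of the gradient is taken to be zero. Given $(\sigma,\Gamma)$, the set $F_v$ is fixed and $A_v^s$ is independent of $T$. Lemma 7(ii) therefore bounds the first term by $C(n/k)B\kappa_v$.

For the second term, note that $\nabla\psi_v(A_v^s)$ is a function of $H$ and $V=(T,M_v,A_v^s)$. Moreover,
$$I(\sigma;V\mid H)\le\log|\mathcal M|+ED\big(\mathrm{law}(A_v^s\mid\sigma,H,M_v)\,\|\,Q_v\big)\le\kappa_v,$$
where the last step uses convexity of relative entropy. Apply Lemma 6(iii) to the direction of the gradient and Lemma 7(i) to its length. By Cauchy–Schwarz, the second term of (8) is at most
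$$C\sqrt q\,\sqrt{(n/k)B^2\kappa_v}\,\sqrt{\kappa_v}\le C(n/k)B\kappa_v .$$

Summing over $v$ and integrating over $s$ gives the bound $C\theta Bn^2J/k\le CkJ$. □

**Lemma 9** *Let $\Lambda=E\log(P_\sigma(A)/P'(A))$. Then $K(\Gamma)\le K(H)+\Lambda+CkJ$.*

**Proof:** Given $h$ and $T$, we construct a law $\widetilde Q$ for $\Gamma$ that does not depend on $\sigma$. Draw the graph from $Q$. Declare every node of $T$ faulty, and declare each other node faulty independently with probability $1/(n+1)$. A faulty node chooses $M_v$ uniformly from $\mathcal M$ and sends its parts in the appropriate rounds. The other nodes follow the enlarged protocol. Draw $Z$ from its true conditional law given $X$ alone. On histories that are impossible in the true protocol, define the messages, the law of $Z$ and the vector $w$ arbitrarily.

Write $\Psi(A)=\sum_v\psi_v(A_v)$, which depends on $A$ only through the inner pairs. For distinct nodes outside $T$, the sets of pairs joining them to $T$ are disjoint. Hence
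$$\begin{aligned}
\widetilde Q(\Gamma)&=\mathrm{Prob}[Z\mid X]\;|\mathcal M|^{-|T|}\Big(\frac n{n+1}\Big)^{n-|T|}E_Q\prod_{v\notin T}(1_{F_v}+\eta)\\
&\ge\mathrm{Prob}[Z\mid X]\;e^{-kB-1}E_Qe^\Psi .
\end{aligned}$$
For any law $\widetilde Q$ that does not depend on $\sigma$, we have $I(\sigma;\Gamma\mid h)\le E\log(\mathrm{Prob}[\Gamma\mid\sigma,h]/\widetilde Q(\Gamma))$. Using (5) and averaging over $T$,
$$I(\sigma;\Gamma\mid h)\le I(\sigma;Z\mid X)+kB+1+E\big[\log P_\sigma(\mathcal E)-\log E_Qe^\Psi\big].\tag{9}$$

Condition on $(\sigma,\Gamma,T)$. Let $D_{\rm in}$ be the relative entropy of $\mu$ with respect to $P'$, both restricted to the inner pairs. We combine three relations.

First, by (5),
$$\log P_\sigma(\mathcal E)=E_\mu\log(P_\sigma/P')-D(\mu\|P').$$

Second, $P'$ agrees with $Q$ on the outer pairs. Given the inner pairs, $\mu$ is supported on outer configurations for which $A_v\in F_v$ for all $v\notin T$. These have $Q$-probability at most $e^{\Psi(A)}$. The chain rule therefore gives
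$$D(\mu\|P')\ge D_{\rm in}-E_\mu\Psi .$$

Third, resampling carries $P'$ to $Q$ on the inner pairs. By (1) and data processing,
$$\log E_Qe^\Psi\ge E_{\mu^{s_0}}\Psi-D_{\rm in}.$$

The terms $D_{\rm in}$ cancel, leaving
$$\log P_\sigma(\mathcal E)-\log E_Qe^\Psi\le E_\mu\log(P_\sigma/P')+E_\mu\Psi-E_{\mu^{s_0}}\Psi .$$
By Claim 8, the expectation of the right side is at most $\Lambda+CkJ$. Substitute this in (9). The lemma follows because $K(\Gamma)=K(h)+I(\sigma;\Gamma\mid h)$ and $K(h)+I(\sigma;Z\mid X)\le K(H)$. □

### 4.4 The Known Part of the Signal

The next bound has $K(\Gamma)$ on its right side, but only under a square root. Obtaining it is the reason for adding $N$ to the last round.

**Claim 10** $\Lambda\le C\lambda\sqrt{K(H)K(\Gamma)}+C\lambda^2(K(H)+k)$.

**Proof:** There are at most $kn$ outer pairs. By (2), they contribute at most $kn\cdot2q\theta^2=2k\lambda^2$ to $\Lambda$.

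Put $g_{uv}=\sigma_u\sigma_v-x_ux_v$. The inequality $\log z\le z-1$ bounds the log likelihood ratio of an inner pair by
$$(q\theta^2g_{uv}^2+\theta g_{uv}W_{uv})\,f(\theta x_ux_v),\qquad f(z)=\frac1{(1+z)(1-q-qz)} .$$
Every pair is inner with the same probability, independently of $(\sigma,A,\Gamma)$. So it suffices to bound the expected sum of this expression over all pairs $u<v$. On $|z|\le1/4$, the function $f$ and its first two derivatives are bounded by absolute constants, and $1\le f(0)\le2$. The sum is therefore at most
$$Cq\theta^2\sum g_{uv}^2+\theta f(0)\sum g_{uv}W_{uv}+C\theta^2\Big|\sum g_{uv}x_ux_vW_{uv}\Big|+C\theta^3\sum|W_{uv}|.\tag{10}$$

Since $\sigma\sigma^T-xx^T=\sigma w^T+wx^T$, the first term of (10) is at most $C\lambda^2|w|^2$. By Claim 5, its expectation is at most $C\lambda^2K(H)$.

The sum in the third term is a difference of two quadratic forms in $W$, evaluated at vectors with bounded entries. By (3), that term has expectation at most $C\theta\lambda n$. Since $E|W_{uv}|\le4q$, the fourth term has expectation at most $C\theta\lambda^2n$. Both bounds are at most $C\lambda^2k$.

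For the second term, we have
$$\sum_{u<v}g_{uv}W_{uv}=\sigma^TWw-\tfrac12w^TWw .$$
By (3) and Claim 5, $\theta E|w^TWw|\le C\lambda K(H)+1$. It remains to bound $\theta E\,\sigma^TWw$.

Observe that $\bar A=W+q\theta(\sigma\sigma^T-\mathrm{Id})$ and $E\langle\sigma,w\rangle=E|w|^2\ge0$. Hence $E\,\sigma^TWw\le E\,\sigma^T\bar Aw$. Let $w'=E[\sigma\mid\Gamma]$. Both $w$ and $N$ are functions of $\Gamma$, so
$$E\big[|w|\langle\sigma,N\rangle\big]=E\big[|w|\langle w',N\rangle\big].$$
Using (4) twice, we obtain
$$\begin{aligned}
E\,\sigma^T\bar Aw&\le E\,w'^T\bar Aw+2E|w|\\
&\le E\big[\|W\|\,|w'|\,|w|\big]+nq\theta\big(E|\langle\sigma,w\rangle|+1\big)+2E|w| .
\end{aligned}$$
Lemma 6(ii) implies $E[\langle x,w\rangle^2\mid H]\le2|w|^2$, and so $E|\langle\sigma,w\rangle|\le E|w|^2+\sqrt2\,E|w|$. Multiply the last display by $\theta$, and apply (3), Cauchy–Schwarz and Claim 5. This gives
$$\theta E\,\sigma^TWw\le C\lambda\sqrt{K(H)K(\Gamma)}+C\lambda^2(K(H)+1),$$
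which completes the proof. □

**Theorem 11** *Let $p+r\le1$ and $\lambda\ge1$. For a deterministic protocol, let $K_t$ be the value of $K$ on the hint and the first $t$ rounds. Then*
$$K_t\le C\lambda^2\left(K_{t-1}+n\sqrt\theta\,(bt+\log n)^{3/2}\right).$$

**Proof:** If $\theta B>1/16$, this follows from $K_t\le n\log2$. Otherwise, Lemma 9 and Claim 10 give
$$K(\Gamma)\le C\lambda\sqrt{K(H)K(\Gamma)}+C\lambda^2K(H)+CkJ .$$
The first term on the right is at most $K(\Gamma)/2+C\lambda^2K(H)$. Hence $K(\Gamma)\le C\lambda^2K(H)+CkJ$. Now use $K_t\le K(\Gamma)$, $K(H)\le2K_{t-1}$, $k\le2n\sqrt{\theta B}$ and $J\le2\lambda^2B$. □

The variables $Z$ and $N$ were introduced only to analyze round $t$. They are not carried into later rounds.

**Proof of Theorem 2:** Fix the coins and let $a=n\sqrt\theta\,(bR+\log n)^{3/2}$. Theorem 11 gives $K_t+a\le C\lambda^2(K_{t-1}+a)$ for $t\le R$, and $K_0=K(h)$. By Claim 5, $E\,\mathrm{ov}^2\le(4K_R+2)/n$. Since $\theta\ge n^{-1/2}$, the constant 2 is at most $Ca$. Averaging over the coins proves the theorem. □

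## 5 Matching the Lower Bound

### 5.1 The Range of Condon and Karp

**Theorem 12** *Let $q=\Theta(1)$, $q\le1/2$, and $p-r=\Theta(n^{-1/2+\epsilon})$ for a constant $0<\epsilon<1/2$. Let $1\le b\le n^{o(1)}$.*

*(i) Without a hint, $\lfloor1/(2\epsilon)\rfloor+1$ rounds suffice to find the planted bisection with probability $1-o(1)$. Every protocol with fewer than $1/(8\epsilon)-1/4$ rounds has $E\,\mathrm{ov}^2\le n^{-\Omega(1)}$.*

*(ii) Suppose there is an $n^{-\alpha}$-hint, where $0<\alpha\le1/8-\epsilon/4$ is constant and $\alpha/\epsilon$ is not an integer. Then $\lceil\alpha/\epsilon\rceil$ rounds suffice to find the planted bisection with probability $1-o(1)$. Every protocol with fewer rounds has $E\,\mathrm{ov}^2\le n^{-\Omega(1)}$.*

**Proof:** The upper bounds are Theorem 1. For the lower bounds, we have $\lambda=\Theta(n^\epsilon)$ and $\sqrt\theta=\Theta(n^{-1/4+\epsilon/2})$. For constant $R$, Theorem 2 bounds $E\,\mathrm{ov}^2$ by $n^{2\epsilon R-1/4+\epsilon/2+o(1)}$ in case (i), and by $n^{2\epsilon R-2\alpha+o(1)}$ in case (ii). □

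The round lower bound in (i) also applies to recovering a planted $l$-partition exactly with constant probability, for every fixed $l\ge2$. Given a bisection instance, add $l-2$ classes of $n/2$ virtual nodes and permute all names using public coins. The probabilities of edges at virtual nodes do not depend on $\sigma$. These edges can therefore be drawn publicly, and every real node can simulate every virtual one. Recovering the $l$ classes then recovers the bisection.

### 5.2 Weaker Signals and Sparser Graphs

When $\lambda$ is small, dividing the nodes among the rounds wastes too much of the signal, so we reuse the whole graph. Let $\Pi$ be the orthogonal projection onto vectors with sum zero.

**Algorithm 2**

*Setup:* Choose a node $i$ uniformly with public coins. Let $y=n\Pi e_i$, where $e_i$ is the $i$th coordinate vector.

*Each of $R=\lceil\log n/\log\lambda\rceil+2$ rounds:* Node $v$ broadcasts $(Ay)_v$. All nodes replace $y$ by $n\Pi Ay$.

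*Output:* The signs of the entries of $y$.

**Theorem 13** *There are absolute constants $\lambda_0$ and $C$ such that the following holds. Let $q\le1/2$, let $nq=\Omega(n^\beta)$ for a constant $0<\beta\le1$, and let $\lambda\ge\lambda_0$.*

*(i) If $C\log^2n\le b\le n^{\beta/7}$, the least number of rounds needed to achieve $E\,\mathrm{ov}^2\ge1/2$ without a hint is $\Theta(\log n/\log\lambda)$.*

*(ii) If $b\le n^{\beta/7}$, finding a minimum bisection with probability at least $1/2$ without a hint takes $\Omega(\log n/\log\lambda)$ rounds.*

*The constants in the lower bounds depend on $\beta$.*

**Proof:** Suppose $E\,\mathrm{ov}^2=\Omega(1)$. Claim 5 rules out $R=0$, and we may assume $R\le\log n$. Since $\theta=O(\lambda n^{-\beta/2})$, Theorem 2 gives
$$\Omega(1)\le(C\lambda^2)^R\sqrt\lambda\;n^{-\beta/4+3\beta/14+o(1)}\le(C\lambda^3)^R\,n^{-\beta/28+o(1)} .$$
Hence $R=\Omega(\log n/\log\lambda)$.

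If a bisection $\tau$ cuts no more edges than $\sigma$, then $\tau^TA\tau\ge\sigma^TA\sigma$. This implies $q\theta(n^2-\langle\sigma,\tau\rangle^2)\le2n\|W\|$. By Theorem 4, with probability $1-o(1)$ every minimum bisection has squared overlap $1-O(1/\lambda)$. This proves (ii).

It remains to analyze Algorithm 2. Its messages are integers of absolute value $n^{O(R)}$, so $O(\log^2n)$ bits suffice. It performs power iteration on
$$\Pi A\Pi=q\theta\,\sigma\sigma^T+\Pi(W-p\,\mathrm{Id})\Pi .$$
The first summand has norm $\lambda\sqrt{nq}$. With probability at least $1-n^{-2}$, the second has norm $O(\sqrt{nq})$.

On this event, the Weyl and Davis–Kahan inequalities give a unit top eigenvector $u$ with $|u-\sigma/\sqrt n|=O(1/\lambda)$. For large $\lambda_0$, they also show that every other eigenvalue has absolute value at most $\lambda^{-1/2}$ times the top one. With probability $1-O(\lambda^{-2})$, the starting node satisfies $|u_i|\ge1/(2\sqrt n)$. A scalar multiple of the final vector is then within $2\sqrt n\,\lambda^{-R/2}\le2/\lambda$ of $u$. Its signs agree with $\sigma$ on all but $O(n/\lambda^2)$ nodes. Thus $E\,\mathrm{ov}^2\ge1-O(\lambda^{-2})\ge1/2$. □

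## 6 Future Work

Without a hint, the bounds in Theorem 12 differ by a factor of about four. The loss comes from the additive term in Theorem 11, which concedes roughly $n^{3/4}$ bits of information on dense graphs with small $\lambda$. We conjecture that the correct number of rounds is $1/(2\epsilon)+O(1)$. A proof would have to avoid paying in full for the messages of so large a set $T$.

The same term restricts our lower bound to messages of fewer than about $\theta^{-1/3}$ bits, and makes it uninformative at constant average degree. It would be interesting to determine the number of rounds for longer messages and for very sparse graphs.

Finally, our results concern finding the partition. They do not bound the number of rounds needed to distinguish a planted graph from $G(n,q)$.
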